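# Online Failure-Aware Assignment with Arbitrary Probabilities: Approaching 1 − 1/e with Unit Capacities and Long Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Influencer marketplaces recommend a list of influencers to each advertiser and learn only much later which negotiations succeeded. Chen et al. [2022] model this as online failure-aware assignment: every arrival receives $s$ nodes, each assignment succeeds with a known probability, and no outcome is ever observed. They obtain a competitive ratio of $1/2$ in general, and $1-1/e$ when all capacities are equal and all positive probabilities are equal.

We show that, for unit capacities and *arbitrary* probabilities, the optimal ratio tends to $1-1/e$ as $s$ grows. A polynomial-time randomized algorithm achieves $1-1/e-1/(2\sqrt s)$. For every $s$, no algorithm exceeds $1-1/e$ and no deterministic algorithm exceeds $1/2$. With unrestricted capacities, our guarantee tends to $5/9$.

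The main ingredient is a deterministic algorithm for markets in which every node either has capacity at least $b$ or belongs to a known set of at least $b$ identical unit-capacity nodes. For every $s$ and arbitrary probabilities, it attains the optimal deterministic ratio $1-(1+1/b)^{-b}$.

## 1 INTRODUCTION

When an advertiser visits an influencer marketplace, the platform shows her a list of possible partners. She negotiates with each of them, and some negotiations fail. The platform must serve later advertisers before it learns the results. It therefore never knows which influencers are still free, only how likely each one is to be free.

Chen et al. [2022] call this the *failure-aware assignment problem*. They prove that a greedy algorithm is $1/2$-competitive and that this is optimal for deterministic algorithms. Their randomized algorithms do better in two cases. They achieve $3/4$ with two arrivals and lists of size one. They achieve $1-1/e$ when all capacities are equal and every probability lies in $\{0,p\}$. In practice the chance of a deal depends on both parties, so the central question is whether $1-1/e$ survives when the probabilities are arbitrary.

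There is reason for doubt. With unequal probabilities, an arrival uses up a large and variable fraction of a node, much as in AdWords with large bids. For that problem, $1-1/e$ is now known to be impossible [Panigrahi and Zhang, 2026]. We show that the answer for failure-aware assignment is nevertheless positive, for unit capacities and in the limit of large list size $s$. We assume nothing about the probabilities, the degrees, or the number of arrivals.

In Section 3, we give a deterministic algorithm with ratio
$$\Gamma_b=1-(1+1/b)^{-b}$$
when every node has capacity at least $b$ or is one of at least $b$ unit-capacity nodes known to be identical. We prove that this ratio is optimal among deterministic algorithms for every $s$ and $b$. The difficult case is that of identical nodes. The optimal solution builds up a node's value over several arrivals, passing through values that none of the algorithm's nodes ever has. We show that these steps can still be charged to the algorithm, because the new value of a node is a convex function of its old value.

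In Section 4, we remove the need for identical nodes by simulating them. For unit capacities, the resulting randomized algorithm has ratio at least $1-1/e-1/(2\sqrt s)$. Long lists do not make the problem trivial: the upper bounds of $1/2$ for deterministic algorithms and $1-1/e$ for randomized algorithms hold for every $s$. In Section 5, we extend the guarantees to node weights, to a model of correlated failures, and to a class of concave returns with arbitrarily large bids.

We do not determine the optimal randomized ratio for a fixed $s$, or its limit for unrestricted capacities. Our lower bound in the latter case tends to $5/9$.

### 1.1 RELATED WORKS

Online matching was introduced by Karp et al. [1990], and its version with stochastic rewards by Mehta and Panigrahi [2012]. In that version the algorithm sees each outcome, and the benchmark is a linear program or an offline policy that also sees outcomes. Against the offline policy, Udwani [2026] obtains $0.591$ for arbitrary probabilities. Without feedback, $1/2$ cannot be beaten against either benchmark [Mehta and Panigrahi, 2012, Udwani, 2026], although $1-1/e$ is attainable as capacities tend to infinity (see Udwani [2024]). We use the benchmark of Chen et al. [2022], in which neither side sees outcomes.

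When all probabilities are tiny, the problem essentially becomes fractional allocation with concave returns [Devanur and Jain, 2012], a generalization of AdWords with small bids [Mehta et al., 2007]. Arbitrary probabilities give a special case of online submodular welfare maximization. For that general problem, no polynomial-time algorithm beats $1/2$ unless NP = RP [Kapralov et al., 2013].

Several of our tools come from earlier work. The constant $\Gamma_b$ and the adversary behind Theorem 2 are from the analysis of $b$-matching by Kalyanasundaram and Pruhs [2000]. Our potential weights sorted values exponentially, as Feldman et al. [2009] do for ad assignment with free disposal, and its integral form follows Devanur et al. [2016]. Under free disposal, the optimal solution fills each unit of capacity with a single arrival. Our new ingredient, Lemma 1, handles value accumulated from many arrivals.

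To round, we let the nodes act independently under a constraint that holds in expectation, and then repair the constraint. This method is standard [Alaei, 2014, Chekuri et al., 2014], and we use the contention resolution scheme of Kashaev and Santiago [2023].

## 2 PROBLEM FORMULATION

There are $n$ nodes, and node $j$ has an integer capacity $c_j\ge1$. Arrivals $1,\dots,m$ come in order. Arrival $i$ reveals probabilities $p_{i1},\dots,p_{in}\in[0,1]$ and must at once be assigned $s\le n$ distinct nodes. Let $P_{ij}$ be independent Bernoulli variables with means $p_{ij}$. They are never observed. If node $j$ is assigned to the set $S$ of arrivals, its *value* is
$$f_j(S)=\mathbb E\Big(\min\Big\{\sum_{i\in S}P_{ij},\,c_j\Big\}\Big).$$
The objective is the total value of the nodes.

**Remark** Adding arrival $i$ to $S$ raises the value of node $j$ by $p_{ij}\Pr(\sum_{i'\in S}P_{i'j}<c_j)$. This increment is nonnegative and cannot increase when $S$ grows. When $c_j=1$, the new value is determined by the old value $v$ and equals
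$$T_{ij}(v)=v+p_{ij}(1-v).\tag{1}$$

**Example 1.** *Take two unit-capacity nodes and $s=1$, with $p_{11}=p_{12}=0.8$, $p_{21}=0.5$ and $p_{22}=0$. Assigning node 1 to both arrivals moves its value from $0$ to $0.8$ and then to $0.9$. Assigning node 2 and then node 1 gives the optimal total of $1.3$.*

**Measurement** Let OPT be the largest objective value of any assignment, and let ALG be the expected objective value of the algorithm. The instance is fixed independently of the algorithm's random choices. The *competitive ratio* on a class of instances is the infimum of ALG/OPT over that class. Our algorithms do not need to know $m$.

## 3 DETERMINISTIC ALGORITHM

In this section, the nodes are partitioned in advance into *groups*. A group of *size* $b$ is one of the following:

- a single node of capacity $b$;
- a set of $b$ *twins*, that is, unit-capacity nodes whose probabilities agree at every arrival.

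Every instance has such a partition, since each node can form its own group.

We describe a group of size $b$ by numbers $a_1\ge\dots\ge a_b$. For twins, these are their current values in sorted order. For a single node, $a_k=\Pr(N\ge k)$, where $N$ is its current number of successes truncated at $b$. In both cases the value of the group is $F=\sum_k a_k$. We define its *potential* as
$$\Psi=\sum_{k=1}^b\theta_ka_k,\qquad\text{where }\ \theta_k=1-(1+1/b)^{k-1-b}\ \text{ for }1\le k\le b+1.$$
Thus $\Gamma_b=\theta_1>\dots>\theta_{b+1}=0$. Summing the identity $1-\theta_k=b(\theta_k-\theta_{k+1})$ gives
$$\sum_{k=1}^{t}(1-\theta_k)=b(\Gamma_b-\theta_{t+1})\qquad\text{for }0\le t\le b.\tag{2}$$
The sequence $\Gamma_1=1/2,\ \Gamma_2=5/9,\dots$ increases to $1-1/e$.

The *gain* of a node is the increase in its group's potential if the node is assigned to the current arrival.

---
**Algorithm 1** SORTED-GREEDY

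When arrival $i$ arrives, repeat $s$ times:

1. Among the nodes not yet assigned to $i$, choose one with the largest gain.
2. Assign it to $i$, and update and re-sort the numbers $a_k$ of its group.

---

The time per arrival is polynomial in $n$ and the capacities. When all groups have size 1, this is the greedy algorithm of Chen et al. [2022].

**Theorem 1.** *If every group has size at least $b$, then SORTED-GREEDY has a competitive ratio of at least $\Gamma_b$, for every $s$ and arbitrary probabilities.*

*Proof.* We first compute the gains, then define prices, and finally charge the optimal solution group by group. When we discuss one group, $b$ denotes its own size.

**Gains.** For a single node, $\Psi=\mathbb E(\sum_{k\le N}\theta_k)$. Since $\theta_{b+1}=0$, its gain at arrival $i$ is
$$p_{ij}\,\mathbb E(\theta_{N+1}).\tag{3}$$
For a group of twins, let $\nu(w)$ be the number of twins with value greater than $w$, and define
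$$\Theta(v)=\int_0^v\theta_{\nu(w)+1}\,dw.$$
The function $\Theta$ is nondecreasing and convex. Raising the value of a twin can only lower the integrand. We have $F=\int_0^\infty\nu(w)\,dw$ and $\Psi=\int_0^\infty\sum_{k\le\nu(w)}\theta_k\,dw$. Moving one value from $z$ to $T_{ij}(z)$ adds one to $\nu$ on $[z,T_{ij}(z))$. Hence the gain of a twin $j$ of value $z$ is
$$\Theta(T_{ij}(z))-\Theta(z).\tag{4}$$
Moreover, by (2), for every $v\ge0$,
$$\frac{F-\Psi}{b}=\int_0^\infty(\Gamma_b-\theta_{\nu(w)+1})\,dw\ \ge\ \Gamma_bv-\Theta(v).\tag{5}$$

**Prices.** Let $u_i$ be the largest gain of an unchosen node after all $s$ choices for arrival $i$ have been made. Set $u_i=0$ if every node was chosen. By (3) and (4), gains are nonnegative, and the gain of an unchosen node does not increase during these choices. So each chosen node had gain at least $u_i$ when it was chosen.

Let $u_{ij}$ be that gain if $j$ was chosen, and let $u_{ij}=u_i$ otherwise. The chosen nodes have the $s$ largest prices $u_{ij}$, and these prices add up to the increase in total potential at arrival $i$. Fix an optimal assignment, in which node $j$ receives the set $S_j$. It also uses $s$ nodes per arrival, so
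$$\sum_j\sum_{i\in S_j}u_{ij}\le\sum_G\Psi_G.\tag{6}$$
Here $\Psi_G$ is the final potential of group $G$, and we write $F_G$ for its final value. It suffices to prove, for each group $G$ of size $b$, that
$$F_G-\Psi_G+\sum_{j\in G}\sum_{i\in S_j}u_{ij}\ \ge\ \Gamma_b\sum_{j\in G}f_j(S_j).\tag{7}$$
The theorem then follows by summing (7) over the groups and applying (6), because $\Gamma_b$ increases with $b$.

**A single node.** Let $\tau\in[0,\Gamma_b]$ be the final value of $\mathbb E(\theta_{N+1})$. This expectation never increases over time, so (3) gives $u_{ij}\ge p_{ij}\tau$ for every $i$. By (2), $F_G-\Psi_G=b(\Gamma_b-\tau)$. The left side of (7) is therefore at least
$$b(\Gamma_b-\tau)+\tau\sum_{i\in S_j}p_{ij}\ \ge\ \Gamma_b\min\Big\{b,\sum_{i\in S_j}p_{ij}\Big\}\ \ge\ \Gamma_bf_j(S_j).$$

**A group of twins.** The price $u_i$ bounds (4) only at the values of unchosen twins. We need a bound at the values reached by the optimal assignment, which may be entirely different. The following lemma supplies it.

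Let $D\subseteq[0,\infty)$ be an interval containing $0$. Call a map $T:D\to D$ *admissible* if it is convex, nondecreasing and 1-Lipschitz, and $T(v)\ge v$ for all $v$. The map (1) is admissible on $[0,1]$.

**Lemma 1.** *Consider $b$ twins with values in $D$ and an admissible map $T$. Some twins are chosen, and each chosen twin has its value $z$ replaced by $T(z)$. Let $\Theta^-$ and $\Theta^+$ be the function $\Theta$ before and after this change. Suppose that $u\ge0$ and that*
$$\Theta^+(T(z))-\Theta^+(z)\le u$$
*whenever $z$ is the value of an unchosen twin. Then*
$$\Theta^+(T(v))\le\Theta^-(v)+u\qquad\text{for every }v\in D.$$

*Proof.* The function $H=\Theta^+\circ T$ is continuous, nondecreasing and convex. Fix $\bar v\in D$, and let $v$ be the smallest maximizer of $H-\Theta^-$ on $[0,\bar v]$. It suffices to show that $H(v)-\Theta^-(v)\le u$. Let $k$ be the number of twins whose old value is at least $v$. We establish two properties:

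1. $H(z)-H(v)\ge\theta_{k+1}(z-v)$ for every $z\in D$ with $z\ge v$.
2. Fewer than $k$ twins have a new value of at least $T(v)$.

Suppose first that $v=0$. Then $k=b$, and property 1 holds because $\theta_{b+1}=0$. If property 2 fails, then $\Theta^+$ vanishes on $[0,T(0)]$. In that case $H(0)=0\le u$ and we are done. So we may assume property 2.

Suppose next that $v>0$. For small $\varepsilon>0$, the slope of $\Theta^-$ on $(v-\varepsilon,v)$ is $\theta_{k+1}$. Since $v$ is the smallest maximizer,
$$H(v)-H(v-\varepsilon)>\theta_{k+1}\varepsilon.\tag{8}$$
Property 1 follows from (8) and the convexity of $H$. If property 2 failed, the slope of $\Theta^+$ would be at most $\theta_{k+1}$ below $T(v)$. We would then have
$$H(v)-H(v-\varepsilon)\le\theta_{k+1}\big(T(v)-T(v-\varepsilon)\big)\le\theta_{k+1}\varepsilon,$$
contradicting (8).

Now consider the $k$ twins with old value at least $v$. Those that were chosen have new value at least $T(v)$. By property 2, one of the $k$ twins is therefore unchosen and has value less than $T(v)$. Let $z$ be the smallest value of an unchosen twin among these $k$. Then $v\le z<T(v)$, and all $k$ twins have new value at least $z$. The slope of $\Theta^+$ below $z$ is thus at most $\theta_{k+1}$. By property 1,
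$$\Theta^+(z)-\Theta^+(v)\le\theta_{k+1}(z-v)\le H(z)-H(v).$$
Using $\Theta^+\le\Theta^-$ and the hypothesis at $z$, we conclude that
$$H(v)-\Theta^-(v)\le H(v)-\Theta^+(v)\le H(z)-\Theta^+(z)\le u.\qquad\square$$

We return to (7). Let $\Theta_i$ be the function $\Theta$ of group $G$ after arrival $i$. Fix $j\in G$, and put $v_i=f_j(S_j\cap\{1,\dots,i\})$. If $i\in S_j$, then $v_i=T_{ij}(v_{i-1})$. All twins in $G$ share the map $T_{ij}$, so Lemma 1 with $u=u_i$ gives
$$\Theta_i(v_i)\le\Theta_{i-1}(v_{i-1})+u_i.$$
If $i\notin S_j$, then $v_i=v_{i-1}$ and $\Theta_i(v_i)\le\Theta_{i-1}(v_{i-1})$. Summing over $i$ and applying (5),
$$\sum_{i\in S_j}u_{ij}\ \ge\ \sum_{i\in S_j}u_i\ \ge\ \Theta_m(f_j(S_j))\ \ge\ \Gamma_bf_j(S_j)-\frac{F_G-\Psi_G}{b}.$$
Adding this inequality over the $b$ twins proves (7). $\square$

The next theorem shows that the guarantee is exact. For deterministic algorithms, arbitrary hidden failures are thus no harder in the worst case than no failures at all. The proof adapts the adversary of Kalyanasundaram and Pruhs [2000] to lists.

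**Theorem 2.** *For all $s$ and $b$, no deterministic algorithm has a competitive ratio above $\Gamma_b$ on instances whose groups have size $b$. This holds for either kind of group, even if all probabilities are 0 or 1.*

*Proof.* Take $M$ groups, where $s$ divides $M$, and call them all *active*. There are $M/s$ rounds. Each round has $b$ arrivals, with probability 1 at the nodes of active groups and 0 elsewhere. After each round, we retire $s$ active groups one at a time, always taking one of smallest value. Since the algorithm is deterministic, this defines a fixed instance. Serving each round with the groups retired after it gives $\mathrm{OPT}=bM$.

Let $M_k$ be the number of groups with final value at least $k$, and let $R_k=M_1+\dots+M_k$. Then $R_0=0$ and $\mathrm{ALG}=R_b$. We claim that
$$R_k\le b(M+s-M_k).$$
This is clear if $M_k=0$. Otherwise, note that groups retire in nondecreasing order of value. When the first group of value at least $k$ retires, at most $(M-M_k+s)/s$ rounds have taken place, each with $bs$ assignments. At that moment every active group has value at least $k$, so the total value is at least $R_k$. This proves the claim.

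Write $B=b(M+s)$ and substitute $M_k=R_k-R_{k-1}$. The claim becomes
$$B-R_k\ge\frac b{b+1}(B-R_{k-1}).$$
Hence $R_b\le\Gamma_bB$, and the ratio is at most $\Gamma_b(1+s/M)$. Letting $M\to\infty$ completes the proof. $\square$

## 4 RANDOMIZED ALGORITHM

A general instance has no twins. With unit capacities, Theorem 2 then limits deterministic algorithms to $1/2$, however large $s$ is. Randomness lets us simulate the missing twins. We run SORTED-GREEDY on $K$ copies of the market, and each real node follows one of its own copies. The resulting list has the right size in expectation. When it is too long, we shorten it using the following known result. Define
$$\beta_s=1-\frac{s^se^{-s}}{s!}\ \ge\ 1-\frac1{\sqrt{2\pi s}},$$
where the inequality is Stirling's bound.

**Lemma 2** (Kashaev and Santiago [2023], Theorem 2.1, Proposition 2.1 and Section 2.6). *Let $y\in[0,1]^n$ satisfy $\sum_jy_j\le s$, and let $C$ contain each $j$ independently with probability $y_j$. There is a randomized polynomial-time procedure that, given $y$ and $C$, keeps at most $s$ elements of $C$, such that $\Pr(j\text{ is kept}\mid j\in C)\ge\beta_s$ whenever $y_j>0$.*

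---
**Algorithm 2** REPLICATE, with an integer parameter $K\ge1$

1. Form a virtual instance with list size $sK$ and copies $(j,1),\dots,(j,K)$ of each node $j$. Copies inherit the capacity and probabilities of their node. If $c_j=1$, the copies of $j$ form one group of twins. Otherwise each copy is its own group.
2. For each node $j$, draw $\kappa_j$ independently and uniformly from $\{1,\dots,K\}$.
3. When arrival $i$ arrives:

   (a) Process it with SORTED-GREEDY in the virtual instance. Let $y_{ij}$ be the fraction of the copies of $j$ assigned to it.

   (b) Let $C_i$ be the set of nodes $j$ whose copy $(j,\kappa_j)$ is assigned to it.

   (c) Apply Lemma 2 to $(y_{ij})_j$ and $C_i$. Assign the kept nodes, and fill the list up to size $s$ arbitrarily.

---

**Theorem 3.** *Let $b=\min(\{K\}\cup\{c_j:c_j\ge2\})$. For arbitrary probabilities, REPLICATE has a competitive ratio of at least $\beta_s\Gamma_b$. In particular, with unit capacities and $K=s$, its ratio is at least*
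$$1-\frac1e-\frac1{2\sqrt s}.$$

*Proof.* Let $A_{jk}$ be the set of arrivals assigned to copy $(j,k)$. The virtual run ignores all random choices, so these sets are deterministic. Repeating an optimal real assignment $K$ times is feasible in the virtual instance. Theorem 1 therefore gives
$$\frac1K\sum_{j,k}f_j(A_{jk})\ge\Gamma_b\,\mathrm{OPT}.\tag{9}$$

For a fixed arrival $i$, the events $j\in C_i$ are independent, have probabilities $y_{ij}$, and satisfy $\sum_jy_{ij}=s$. Fix a node $j$, condition on $\kappa_j=k$, and take $i\in A_{jk}$. The indices of the other nodes are unaffected, so $C_i$ has the same distribution as when we condition only on $j\in C_i$. By Lemma 2, node $j$ is kept at arrival $i$ with conditional probability at least $\beta_s$.

Let $\delta_i$ be the increase in the value of copy $(j,k)$ at arrival $i$, so that $\sum_{i\in A_{jk}}\delta_i=f_j(A_{jk})$. Let $Q\subseteq A_{jk}$ be the set of arrivals at which $j$ is kept. Add the elements of $Q$ in arrival order. By the remark in Section 2, each $i\in Q$ contributes at least $\delta_i$. Thus
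$$\mathbb E\big(f_j(Q)\mid\kappa_j=k\big)\ \ge\sum_{i\in A_{jk}}\delta_i\Pr(i\in Q\mid\kappa_j=k)\ \ge\ \beta_sf_j(A_{jk}).$$
This step needs no independence between arrivals. Filling the lists cannot lower any value. Averaging over $k$, summing over $j$ and using (9) gives $\mathrm{ALG}\ge\beta_s\Gamma_b\,\mathrm{OPT}$.

Finally, $(1+1/b)^{b+1/2}\ge e$ implies $\Gamma_b\ge1-1/e-1/(2eb)$. For $b=s$ we obtain
$$\beta_s\Gamma_s\ \ge\ 1-\frac1e-\frac1{2es}-\frac{1-1/e}{\sqrt{2\pi s}}\ \ge\ 1-\frac1e-\frac1{2\sqrt s}.\qquad\square$$

For unit capacities and large enough $K$, the guarantee exceeds $0.508$ at $s=4$, $0.553$ at $s=10$ and $0.606$ at $s=100$. For $s\le3$, the deterministic guarantee of $1/2$ is better.

If every capacity is either 1 or at least $c$, then taking $K=c$ gives $1-1/e-O(1/\sqrt s+1/c)$. With no restriction on the capacities, $K=2$ gives $5\beta_s/9$.

The constant $1-1/e$ cannot be improved for any list size. The proof uses the triangular instance of Karp et al. [1990], with blocks of nodes in place of nodes.

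**Theorem 4.** *For every $s$, no randomized algorithm has a competitive ratio above $1-1/e$, even with unit capacities and probabilities in $\{0,1\}$.*

*Proof.* Partition $sM$ nodes uniformly at random into ordered blocks $B_1,\dots,B_M$ of size $s$. Arrival $i\in\{1,\dots,M\}$ has probability 1 on $B_i\cup\dots\cup B_M$ and 0 elsewhere. Then $\mathrm{OPT}=sM$.

Given everything the algorithm knows at arrival $i$, each node with positive probability lies in a given block $B_\ell$, $\ell\ge i$, with probability $1/(M-i+1)$. The expected final value of $B_\ell$ is therefore at most
$$s\min\Big\{1,\sum_{i\le\ell}\frac1{M-i+1}\Big\}.$$
Put $t=\lceil M/e\rceil$. Use the first term of the minimum for the last $t$ blocks and the second term for the others. The expected total is at most
$$s\Big(t+\sum_{h=t+1}^M\frac{h-t}h\Big)=s\Big(M-t\sum_{h=t+1}^M\frac1h\Big)=\Big(1-\frac1e+o(1)\Big)sM.$$
Some fixed partition satisfies the same bound. Letting $M\to\infty$ proves the theorem. $\square$

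Theorems 3 and 4 together give our main conclusion.

**Corollary 1.** *For unit capacities and arbitrary probabilities, the optimal competitive ratio with list size $s$ lies between $1-1/e-1/(2\sqrt s)$ and $1-1/e$. In particular, it converges to $1-1/e$ as $s\to\infty$.*

**Remark** Long lists are needed only to enforce the list size exactly. Suppose the algorithm may instead use lists of *expected* size at most $s$ at each arrival. Assigning all of $C_i$ then achieves $\Gamma_K$ for unit capacities, by (9). The proof of Theorem 4 uses only the expected list size. In this variant, the supremum of the achievable ratios is therefore exactly $1-1/e$ for every $s$, including $s=1$.

## 5 CONVEX UPDATES

Our analysis of unit-capacity nodes used only that the map (1) is admissible. We say that a node $j$ with a general value function $f_j$ has *convex updates* if $f_j(\emptyset)=0$ and each arrival $i$ reveals an admissible map $T_{ij}$, on a fixed interval $D_j$, such that
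$$f_j(S\cup\{i\})=T_{ij}(f_j(S))\qquad\text{for all }S\subseteq\{1,\dots,i-1\}.$$
Twins are now nodes that receive identical maps.

**Theorem 5.** *Suppose all nodes have convex updates. If they are partitioned in advance into sets of at least $b$ twins, SORTED-GREEDY has a competitive ratio of at least $\Gamma_b$. Without that assumption, REPLICATE, with the $K$ copies of each node treated as twins, has a competitive ratio of at least $\beta_s\Gamma_K$.*

*Proof.* Equations (4) and (5), the construction of the prices, and Lemma 1 hold for all admissible maps. The proof of Theorem 1 for twins therefore applies unchanged.

For Theorem 3, we must replace the remark in Section 2. Each $T_{ij}$ is nondecreasing and satisfies $T_{ij}(v)\ge v$. By induction on the arrivals, $Q\subseteq A$ then implies $f_j(Q)\le f_j(A)$. Since $T_{ij}$ is 1-Lipschitz, the increment $T_{ij}(v)-v$ is nonincreasing in $v$. Hence, when elements are added in arrival order, each $i\in Q$ contributes at least as much to $Q$ as it does to $A$. The proof of Theorem 3 uses no other property of $f_j$. $\square$

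The theorem covers the following objectives, and different nodes may use different ones.

**Node weights.** If a success at a unit-capacity node is worth $r_j$, take $T_{ij}(v)=v+p_{ij}(r_j-v)$ on $[0,r_j]$.

**Concave returns with large bids.** Let $f_j(S)=V(\sum_{i\in S}\ell_{ij})$, with arbitrary bids $\ell_{ij}\ge0$. Suppose $V$ is continuous, $V(0)=0$, and on $(0,\infty)$ we have $V'>0$ with $-V''/V'$ nonnegative and nonincreasing. Examples are $\sqrt x$ and $\ln(1+x)$. The update $T(v)=V(V^{-1}(v)+\ell)$ satisfies
$$T'(V(x))=\frac{V'(x+\ell)}{V'(x)}=\exp\Big(\int_x^{x+\ell}\frac{V''(t)}{V'(t)}\,dt\Big).$$
This derivative lies in $(0,1]$ and is nondecreasing in $x$, so $T$ is admissible.

**Correlated failures.** Suppose a unit-capacity node has a hidden quality $Z>0$ with a known distribution. Given $Z$, its negotiations succeed independently with probabilities $1-e^{-Z\ell_{ij}}$. This is the previous case with $V(x)=1-\mathbb E(e^{-Zx})$. The conditions hold because $V'(x)=\mathbb E(Ze^{-Zx})$ is decreasing and, by Hölder's inequality, log-convex.

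**Free disposal.** If a node keeps only its best edge weight, take $T_{ij}(v)=\max\{v,w_{ij}\}$. For twins and $s=1$, this recovers the guarantee of Feldman et al. [2009].

Convexity cannot be dropped from Lemma 1. Consider the AdWords update $T(v)=\min\{v+1/2,1\}$ and two unchosen twins with values $0$ and $3/4$. (The bids $1/2$ and $3/4$ are taken from the construction of Panigrahi and Zhang [2026].) The gains of these twins are $1/6$ and $5/36$, but $\Theta(T(1/2))-\Theta(1/2)=2/9$ exceeds both.

## 6 CONCLUSION

For unit capacities and arbitrary probabilities, the optimal competitive ratio of failure-aware assignment converges to $1-1/e$ as the lists grow. For every list size, the optimal deterministic ratio is $1-(1+1/b)^{-b}$ when all groups have size at least $b$. The key step in both results is that convex updates allow the optimal solution to be charged at values the algorithm never reaches. It remains open whether $1-1/e$ is attainable for a fixed list size, and whether it is the limiting ratio for intermediate capacities such as 2.

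## References

S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 2014.

C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, 2014.

M. Chen, P. Tang, Z. Wang, S. Xiao, and X. Yang. A competitive analysis of online failure-aware assignment. In *UAI*, 2022.

N. R. Devanur and K. Jain. Online matching with concave returns. In *STOC*, 2012.

N. R. Devanur, Z. Huang, N. Korula, V. Mirrokni, and Q. Yan. Whole-page optimization and submodular welfare maximization with online bidders. *ACM Transactions on Economics and Computation*, 2016.

J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, and M. Pál. Online ad assignment with free disposal. In *WINE*, 2009.

B. Kalyanasundaram and K. Pruhs. An optimal deterministic algorithm for online b-matching. *Theoretical Computer Science*, 2000.

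M. Kapralov, I. Post, and J. Vondrák. Online submodular welfare maximization: Greedy is optimal. In *SODA*, 2013.

R. M. Karp, U. V. Vazirani, and V. V. Vazirani. An optimal algorithm for on-line bipartite matching. In *STOC*, 1990.

D. Kashaev and R. Santiago. A simple optimal contention resolution scheme for uniform matroids. *Theoretical Computer Science*, 2023. Numbering as in arXiv:2105.11992.

A. Mehta and D. Panigrahi. Online matching with stochastic rewards. In *FOCS*, 2012.

A. Mehta, A. Saberi, U. V. Vazirani, and V. V. Vazirani. AdWords and generalized online matching. *Journal of the ACM*, 2007.

D. Panigrahi and I. Zhang. The competitive ratio of online budgeted allocation is strictly smaller than 1 − 1/e. arXiv:2610.41136, 2026.

R. Udwani. Optimality of non-adaptive algorithms in online submodular welfare maximization with stochastic outcomes. arXiv:2403.18059, 2024.

R. Udwani. Online matching with arbitrary stochastic rewards. arXiv:2611.03598, 2026.
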